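# LOSS AND GENERIC STABILITY OF GLOBAL ERROR BOUNDS FOR CONVEX INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine what remains of the Kruger–Ngai–Théra stability theorem for global error bounds without its asymptotic qualification condition. On every separable Banach space containing a positively shrinking basic sequence, such as $\ell_2$, we construct a Lipschitz convex function with a Slater point and unit boundary slope whose affine perturbations of slope less than one have a global error bound only if they keep every solution. In particular, each nonzero linear perturbation of norm less than one destroys the error bound. In spaces with no such sequence, such as $\ell_1$, every proper lower semicontinuous convex function has a dense open set of linear perturbations with stable global error bounds at all strictly feasible levels. For even functions, this generic stability holds exactly when the space has no infinite-dimensional subspace with separable dual. We construct a space showing that the two conditions differ.

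**Key words.** error bounds, linear perturbations, subdifferential, shrinking sequence, reflexive cone

**AMS subject classifications.** 49J52, 90C25, 90C31, 46B20

## 1. Introduction

This paper concerns the limits of the stability theory for global error bounds developed in [11, 14]. Let $f$ belong to the class $\Gamma_0(X)$ of proper lower semicontinuous convex functions on a real Banach space $X$, and put $S_f:=\{x: f(x)\le 0\}$. A *global error bound*, a notion going back to Hoffman [9], means that the modulus

$$\operatorname{Er}f:=\inf_{f(x)>0}\frac{f(x)}{d(x,S_f)}$$

is positive. We set $\operatorname{Er}f:=0$ if $S_f=\emptyset$. When $S_f\ne\emptyset$, it is known ([3], [11, Theorem 22]) that

$$\varsigma(f):=\inf_{f(x)=0}d(0,\operatorname{Bdry}\partial f(x))\le \operatorname{Er}f=\inf_{f(x)>0}d(0,\partial f(x)).\tag{1}$$

The error bound is *stable* if, for some $\varepsilon>0$, the moduli $\operatorname{Er}(f+p)$ are bounded away from zero over all $\varepsilon$-Lipschitz $p$ such that $|p(0)|\le\varepsilon$, $f+p$ is convex, and $S_{f+p}\neq\emptyset$. Kruger, Ngai, and Théra [11, Theorem 25] derive stability from two conditions:

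- (G) $\varsigma(f)>0$;
- (AQC) $\liminf\|x_k^*\|\ge\varsigma(f)$ whenever $x_k^*\in\partial f(x_k)$, $f(x_k)<0$, and $f(x_k)/(1+\|x_k\|)\to0$.

Later work has sought to do without (AQC). Kruger, López, and Théra [10] replace it by a slope condition built into the definition of a perturbation. Wei, Théra, and Yao [17, 18, 19] characterize uniform stability by directional derivatives. They also show that a positive boundary slope alone protects the error bound of every small convex Lipschitz perturbation $g$ satisfying

$$S_f\subseteq S_g,\tag{2}$$

and they ask what kind of stability this slope condition characterizes [19, Theorem 3.3 and Remark 3.2].

The example used in these three papers to show that a qualification is needed is $e^x-1$. It loses only uniformity: each of its small affine perturbations still has an error bound. Theorem 7 below shows that in finite dimensions only a nowhere dense set of linear perturbations can destroy the error bound of a strictly feasible inequality. One may therefore hope that (G) always protects the error bound for most perturbations, even if not uniformly.

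Theorem 2 refutes this hope. It gives a function with $\varsigma(f)=1$, for instance on $\ell_2$, for which the sufficient condition (2) is also *necessary*, for all affine perturbations of slope less than one. Theorem 8 identifies the spaces in which the finite-dimensional picture survives for all convex functions: they are those with no *positively shrinking* basic sequence. For even functions, they are those with no infinite-dimensional subspace with separable dual. Theorem 13 shows that these two classes differ. The space constructed there also gives a negative answer to a question of Casini, Miglierina, Polyrakis, and Xanthos [5, Problem 6.5].

Sections 2, 3, and 4 contain these three results in turn.

We write $B$ and $B^*$ for the closed unit balls, $f^*$ for the conjugate of $f$, and $P^\circ$ for the set of functionals nonpositive on a cone $P$. Affine perturbations are denoted by $f_{x^*,b}:=f-\langle x^*,\cdot\rangle-b$. Topological terms refer to the norm unless stated otherwise. Standard facts about bases are taken from [12].

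## 2. Loss of global error bounds

The construction in this section uses a one-sided version of a classical notion.

**DEFINITION 1.** *A normalized basic sequence $(e_n)$ in $X$ is* positively shrinking *if, for every $y\in X^*$,*

$$\lim_{m\to\infty}\ \sup\{\langle y,u\rangle: u\in B\cap\operatorname{cone}\{e_n:n\ge m\}\}=0,\tag{3}$$

*where* cone *denotes the convex conical hull.*

With the linear span in place of the cone, this is the definition of a *shrinking* sequence. A shrinking sequence spans a subspace with separable dual. Conversely, let $Z\subseteq X$ be infinite-dimensional, with $(z_k^*)$ dense in $Z^*$. Unit vectors $x_n\in Z$ annihilated by $z_1^*,\dots,z_n^*$ are weakly null, so they have a basic subsequence, and this subsequence is shrinking.

A positively shrinking sequence is weakly null. We denote by $e_n^*\in X^*$ Hahn–Banach extensions of its coefficient functionals and put $M:=\sup\|e_n^*\|<\infty$. For a convex cone $P$, Fenchel duality gives

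$$\sup_{u\in P\cap B}\langle y,u\rangle=\min_{y_0\in P^\circ}\|y-y_0\|.\tag{4}$$

Thus (3) says that the functionals which are nonpositive on all but finitely many $e_n$ are dense in $X^*$.

**THEOREM 2.** *Let $X$ be separable and contain a positively shrinking sequence. There is a convex 1-Lipschitz function $f:X\to\mathbb R$, with $f(0)=\min f=-1$ and $\varsigma(f)=\operatorname{Er}f=1$, which has the following property.*

*Let $p:X\to\mathbb R$ be convex and continuous, with all its subgradients in a compact set $C$ such that $\kappa:=\max_{y\in C}\|y\|<1$. For $g:=f+p$, the following are equivalent:*

- (i) $\operatorname{Er}g>0$;
- (ii) $\operatorname{Er}g\ge1-\kappa$;
- (iii) $S_f\subseteq S_g$;
- (iv) $p\le0$ *on* $S_f$.

*If these fail and $S_g\ne\emptyset$, there are points $x_k$ with $g(x_k)\to0$ and $d(x_k,S_g)\to\infty$.*

*Proof.* We build the epigraph by attaching long spikes whose tips lie just below level zero. The tips will supply small subgradients of $g$. Before each family of spikes is attached, the function is flattened in their directions, so that they have little effect on bounded sets.

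For a set $A\subseteq X\times(0,1]$ containing $(0,1)$, define

$$\varphi_A(y):=\sup_{(v,\eta)\in A}(\langle y,v\rangle+\eta),\qquad f_A(x):=\sup_{y\in B^*}(\langle y,x\rangle-\varphi_A(y)).$$

Then $\varphi_A\ge1=\varphi_A(0)$, the function $f_A$ is convex and 1-Lipschitz, and

$$-1\le f_A(x)\le\|x-v\|-\eta\quad\text{for all }x\in X,\ (v,\eta)\in A.\tag{5}$$

Partition $\mathbb N$ into infinite sets $N_m$ with $\min N_m\ge m$, and put $P_m:=\operatorname{cone}\{e_n:n\in N_k,\ k\ge m\}$. By (3) and (4), $d(\cdot,P_m^\circ)\to0$ pointwise, hence uniformly on compact sets. Let $(a_m)$ list a countable dense subset of $X$, each point infinitely often.

Start with $A_0:=\{(0,1)\}$ and $\eta_0:=1$. Given the bounded set $A_{m-1}$, put

$$R_m:=\sup_{(v,\eta)\in A_{m-1}}\|v\|,\qquad s_m:=\frac{2m^2(m+R_m)}{\eta_{m-1}},$$

$$A_m':=A_{m-1}\cup\{(s_mu,1):u\in P_m\cap B\}.$$

Write $\varphi_m,f_m$ for the functions associated with $A_m'$. Let $w_m:=a_m$ if $f_m(a_m)<0$, and $w_m:=0$ otherwise. Put

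$$\eta_m:=\min\{\eta_{m-1},1/m,-f_m(w_m)\}>0,\qquad t_m:=m(s_m+1+\|w_m\|),$$

$$A_m:=A_m'\cup\{(w_m+t_me_n,\eta_m):n\in N_m\}.$$

Finally, let $\varphi,f$ be the functions associated with $\bigcup_mA_m$. By (5), $f(0)=\min f=-1$. The choice of $\eta_m$ gives

$$\langle y,w_m\rangle+\eta_m\le\varphi_m(y)\quad\text{for all }y\in B^*.\tag{6}$$

*Step 1. Later stages have little effect on bounded sets.* Let $y\in B^*\cap P_m^\circ$ and $k\ge m$. The pairs $(s_ku,1)$ contribute at most $1$ to $\varphi(y)$. By (6), the pairs $(w_k+t_ke_n,\eta_k)$ contribute at most $\varphi_k(y)$. Induction on $k$ yields

$$\varphi=\varphi_{A_{m-1}}\quad\text{on }B^*\cap P_m^\circ.\tag{7}$$

We deduce that

$$f(x)\le f_m(x)\le f(x)+\eta_{m-1}/m\quad\text{if }\|x\|\le m.\tag{8}$$

The first inequality is clear. In computing $f_m(x)$ it suffices to consider $y\in B^*$ with $\langle y,x\rangle-\varphi_m(y)\ge-1$. For such $y$, (4) gives

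$$1+s_m\,d(y,P_m^\circ)\le\varphi_m(y)\le m+1.$$

Take $y_0\in P_m^\circ$ within $\theta:=m/s_m$ of $y$, and let $y':=y_0/(1+\theta)$. Then $y'\in B^*\cap P_m^\circ$ and $\|y-y'\|\le2\theta$. Since $\varphi_{A_{m-1}}$ is $R_m$-Lipschitz and does not exceed $\varphi_m$, (7) gives

$$f(x)\ge\langle y',x\rangle-\varphi_{A_{m-1}}(y')\ge\langle y,x\rangle-\varphi_m(y)-2\theta(m+R_m).$$

As $2\theta(m+R_m)=\eta_{m-1}/m$, this proves (8).

*Step 2. The slope equals one wherever $f\geq 0$.* Let $f(x)\ge0$, $m\ge\|x\|$, $\eta:=\eta_{m-1}$, and $L:=\{f\le-\eta\}$. Each $(v,\eta')\in A_m'$ has $\eta'\ge\eta$, and $v+(\eta'-\eta)B\subseteq L$ by (5). Hence $\sup_L\langle y,\cdot\rangle\ge\varphi_m(y)-\eta$ for $\|y\|=1$. By separation and (8),

$$d(x,L)=\sup_{\|y\|=1}\Big(\langle y,x\rangle-\sup_L\langle y,\cdot\rangle\Big)\le f_m(x)+\eta\le(1+1/m)(f(x)+\eta).$$

Every $x^*\in\partial f(x)$ satisfies $f(x)+\eta\le\|x^*\|\,d(x,L)$. Letting $m\to\infty$, we obtain $\|x^*\|=1$.

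By (7), $\varphi$ is finite at some nonzero point of $B^*$. Thus $f$ is unbounded above and takes the value zero. Consequently $\varsigma(f)=\operatorname{Er}f=1$.

The implications (iv)$\Rightarrow$(iii) and (ii)$\Rightarrow$(i) are trivial. Under (iii), $g(x)>0$ implies $f(x)>0$, so all elements of $\partial g(x)=\partial f(x)+\partial p(x)$ have norm at least $1-\kappa$. By (1), this gives (ii).

*Step 3. Subgradients at the tips.* Let $n\in N_m$ and $z:=w_m+t_me_n$. We claim that

$$y\in B^*\cap(P_m^\circ+\mathbb Re_n^*),\ \ \langle y,e_n\rangle\ge1/m\quad\Longrightarrow\quad f(z)=-\eta_m,\ \ y\in\partial f(z).\tag{9}$$

Indeed, $y\in P_{m+1}^\circ$, so $\varphi(y)=\varphi_{A_m}(y)$ by (7). By (6), every pair in $A_m$ other than $(z,\eta_m)$ contributes at most $\varphi_m(y)\le s_m+1$. On the other hand,

$$\langle y,z\rangle\ge t_m/m-\|w_m\|=s_m+1.$$

Thus $\varphi(y)=\langle y,z\rangle+\eta_m$, and $f(x)\ge\langle y,x-z\rangle-\eta_m$ for all $x$. Since $f(z)\le-\eta_m$ by (5), the claim follows.

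*Step 4. Loss of the error bound.* Suppose (iv) fails. Moving a point of $S_f$ where $p>0$ slightly towards $0$, we see that the open set $\{f<0,\ p>0\}$ is nonempty. It contains a point $w$ of the list $(a_m)$. By (8), $w_m=w$ for infinitely many $m$. Put $\gamma:=p(w)/2$.

Fix $\delta>0$ with $\kappa+(1+3M)\delta\le1$. Choose $m$ such that

$$w_m=w,\qquad 1/m\le\min\{\delta,\gamma/2\},\qquad \max_{u^*\in C}d(-u^*,P_m^\circ)\le\delta.$$

Since $(e_n)$ is weakly null and $C$ is compact, there is an $n\in N_m$ with

$$\max_{u^*\in C}|\langle u^*,e_n\rangle|\le\min\{\delta,\gamma/(2t_m)\}.$$

For $z:=w+t_me_n$, the subgradient inequality at $w$ gives $p(z)\ge3\gamma/2$.

Take $u^*\in\partial p(z)$ and $y_0\in P_m^\circ$ with $\|y_0+u^*\|\le\delta$. Set $y:=y_0+3\delta e_n^*$. Then $\|y\|\le1$ and $\langle y,e_n\rangle\ge\delta\ge1/m$. By (9),

$$g(z)\ge\gamma,\qquad y+u^*\in\partial g(z),\qquad\|y+u^*\|\le(1+3M)\delta.$$

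Since $\delta$ can be arbitrarily small, $\operatorname{Er}g=0$. This proves (i)$\Rightarrow$(iv).

Suppose also that $S_g\ne\emptyset$. We have found points $z_k$ with $g(z_k)\ge\gamma$ at which $g$ has subgradients of norm at most $\delta_k\downarrow0$. Hence $d_k:=d(z_k,S_g)\ge g(z_k)/\delta_k$. Choose $u_k\in S_g$ with $\|z_k-u_k\|\le d_k+1$, and put

$$\lambda_k:=\sqrt{\delta_k}/g(z_k),\qquad x_k:=u_k+\lambda_k(z_k-u_k).$$

For large $k$ we have $\lambda_k\le1$, so that

$$d(x_k,S_g)\ge d_k-(1-\lambda_k)(d_k+1)\ge\delta_k^{-1/2}-1$$

and $0<g(x_k)\le\sqrt{\delta_k}$. $\square$

**COROLLARY 3.** *Let $f$ be the function constructed in Theorem 2.*

- (i) *If $0<\|x^*\|<1$, then $f-x^*$ has a Slater point but no global error bound.*
- (ii) *Outside a meagre subset of the open dual unit ball, $f_{x^*,b}$ has no global error bound for any $b\in\mathbb R$.*

*Proof.* By Theorem 2, an error bound for $f_{x^*,b}$ requires $x^*\ge-b$ on $S_f$. Since $0\in\operatorname{int}S_f$ and $f(0)=-1$, (i) follows.

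For (ii), suppose that the closed set $\{x^*:x^*\ge-k\text{ on }S_f\}$ contains a ball $y+\rho B^*$. Since $s_me_n\in S_f$ for $n\in N_m$, we have $\rho s_m\le k+s_m\langle y,e_n\rangle$. Letting $n\to\infty$ in $N_m$ and then $m\to\infty$ gives a contradiction. So each of these sets is nowhere dense. $\square$

*Remark* 4. The last assertion of Theorem 2 also excludes global Hölder error bounds, and indeed every estimate $d(x,S_g)\le\omega([g(x)]_+)$ with $\omega$ bounded near zero. Compactness of $C$ cannot be dropped: by Proposition 5 below, $f+\varepsilon\|\cdot\|$ has a stable global error bound for each $\varepsilon>0$.

## 3. Generic stability of global error bounds

We now determine the spaces in which this loss cannot occur. Call $f\in\Gamma_0(X)$ *generically stable* if there is a dense open set $O\subseteq X^*$ such that $f_{x^*,b}$ has a stable global error bound whenever $x^*\in O$ and $b>\inf(f-x^*)$.

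The first proposition is auxiliary. Its two cases are versions of the boundedness and recession arguments of Robinson [15] and Deng [7].

**PROPOSITION 5.** *If $g\in\Gamma_0(X)$, $\inf g<0$, and $0\notin\operatorname{Bdry}\operatorname{dom}g^*$, then $g$ has a stable global error bound.*

*Proof.* Fix $z$ with $g(z)=-2\gamma<0$. Let $h=g+p$ be convex, where $p$ is $\varepsilon$-Lipschitz and $|p(0)|\le\varepsilon$. For small $\varepsilon$ we have $|p(z)|\le\gamma$. Let $h(x)>0$ and $y\in\partial h(x)$. By (1), it suffices to bound $\|y\|$ from below.

Suppose $r:=d(0,\operatorname{dom}g^*)>0$. The function $g+\varepsilon\|\cdot\|-y$ is bounded below, so the formula for the conjugate of a sum gives $y\in\operatorname{dom}g^*+\varepsilon B^*$. Hence $\|y\|\ge r-\varepsilon$.

Otherwise $0\in\operatorname{int}\operatorname{dom}g^*$, and $g^*$ is bounded near $0$. Therefore $g\ge2r\|\cdot-z\|-c$ for some $r,c>0$. If $\varepsilon\le r$, then $r\|x-z\|\le h(x)+c+\gamma$, and

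$$\|y\|\ge\frac{h(x)+\gamma}{\|x-z\|}\ge\frac{r\gamma}{c+\gamma}.\qquad\square$$

**PROPOSITION 6.** *If $f\in\Gamma_0(X)$ and $\operatorname{Er}f_{x^*,b}\ge r>0$, then*

$$f^*(2y-x^*)\le2f^*(y)+b\quad\text{whenever }\|y-x^*\|\le r/2.\tag{10}$$

*Proof.* With $g:=f_{x^*,b}$ and $v:=y-x^*$, the claim reads $g^*(2v)\le2g^*(v)$. If $g(x)\le0$, then

$$\langle2v,x\rangle-g(x)\le2(\langle v,x\rangle-g(x))\le 2g^*(v).$$

If $g(x)>0$, then

$$\langle2v,x\rangle-g(x)\le\langle2v,x\rangle-r\,d(x,S_g)\le\sup_{u\in S_g}\langle2v,u\rangle\le2g^*(v).\qquad\square$$

**THEOREM 7.** *Let $f\in\Gamma_0(X)$, $D:=\operatorname{dom}f^*$, and $U:=\operatorname{int}\operatorname{cl}D$.*

- (i) *If $\operatorname{int}D\ne\emptyset$ or $U=\emptyset$, then $f$ is generically stable. This is always the case when $\dim X<\infty$.*
- (ii) *Otherwise, the set of $x^*\in U$ such that $f_{x^*,b}$ has a global error bound for some $b$ is meagre.*

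*Proof.* (i) Since $D$ is convex, either hypothesis makes $\operatorname{Bdry}D$ nowhere dense. Apply Proposition 5 at each $x^*\notin\operatorname{Bdry}D$.

(ii) The set in question is the union of the sets

$$G_k:=\{x^*\in U:\operatorname{Er}f_{x^*,b}\ge1/k\text{ for some }b\le k\}.$$

Suppose $G_k$ is dense in an open ball $V\subseteq U$, which we may take of diameter less than $1/(2k)$. Choose $y\in V\cap D$. By (10), $f^*(2y-x^*)\le2f^*(y)+k$ for all $x^*\in V\cap G_k$. By lower semicontinuity, this holds for all $x^*\in V$. Thus $2y-V\subseteq D$, contrary to $\operatorname{int}D=\emptyset$. $\square$

**THEOREM 8.** *The following properties of a Banach space $X$ are equivalent:*

- (i) *every $f\in\Gamma_0(X)$ is generically stable;*
- (ii) *for every continuous convex $f:X\to\mathbb R$, at least one function $f_{x^*,b}$ has a global error bound;*
- (iii) *$X$ contains no positively shrinking sequence.*

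*If* (i) *and* (ii) *are restricted to even functions $f$, each is equivalent to*

- (iii′) *$X$ has no infinite-dimensional subspace with separable dual.*

*Proof.* The implication (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii). Let $(e_n)$ be positively shrinking, and define

$$q(y):=\max\Big\{\|y\|,\ \sup_n n\langle y,e_n\rangle\Big\},\qquad f(x):=\sup_{y\in X^*}\big(\langle y,x\rangle-\tfrac12q(y)^2\big).$$

Then $0\le f\le\frac12\|\cdot\|^2$, so $f$ is continuous. Since $q^2$ is convex and weak$^*$ lower semicontinuous, $f^*=\frac12q^2$.

Suppose $\operatorname{Er}f_{x^*,b}\ge r>0$. Choose $y_0$ within $r/4$ of $x^*$ which is nonpositive on all but finitely many $e_n$. Then $q(y_0)<\infty$. Put $\rho:=r/(4M)$ and $y_n:=y_0+\rho e_n^*$. Since $(e_n)$ is weakly null,

$$\lim_{n\to\infty}\frac{q(y_n)}n=\rho,\qquad\liminf_{n\to\infty}\frac{q(2y_n-x^*)}n\ge2\rho.$$

But (10) gives $q(2y_n-x^*)^2\le2q(y_n)^2+2b$. Hence $4\rho^2\le2\rho^2$, a contradiction.

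(iii)$\Rightarrow$(i). Suppose $f$ is not generically stable. By Theorem 7, $\operatorname{int}D=\emptyset\ne U$. After subtracting a linear functional from $f$, we may assume that $0\in D\cap U$.

The sets $K_n:=\{f^*\le f^*(0)+n\}$ are convex and weak$^*$ closed, contain $0$, have empty interior, and increase to $D$. Separate $K_n$ from a point outside it of norm at most $2^{-n}$. This gives unit vectors $e_n\in X$ such that

$$\langle y,e_n\rangle\le2^{-n}\quad\text{for all }y\in K_m,\ n\ge m.\tag{11}$$

Thus $\limsup_n\langle y,e_n\rangle\le0$ on $\operatorname{cl}D$, which is a neighbourhood of $0$. So $(e_n)$ is weakly null. By the Bessaga–Pełczyński selection principle we may pass to a basic subsequence, and (11) persists.

If $u=\sum_{n\ge m}\alpha_ne_n\in B$ with $\alpha_n\ge0$, then $\alpha_n\le M$. Hence $\langle y,u\rangle\le2^{1-m}M$ for $y\in K_m$. This proves (3) on $D$. It extends to $\operatorname{cl}D$ by equicontinuity, and to $X^*$ by homogeneity.

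In the even case the first construction applies to a shrinking sequence, with $|\langle y,e_n\rangle|$ in the definition of $q$ and with $y_0$ vanishing on a tail of $(e_n)$. In the second argument $D$ and $K_n$ are symmetric, so $0\in D\cap U$ automatically. Then (11) holds with absolute values, and the sequence obtained is shrinking. $\square$

**COROLLARY 9.**

- (i) *Every $f\in\Gamma_0(X)$ is generically stable if $X$ has the Schur property, in particular if $X=\ell_1$.*
- (ii) *This fails in every infinite-dimensional Asplund space and in $L_1[0,1]$, $C[0,1]$, and $\ell_\infty$.*
- (iii) *If $X$ has an unconditional basis, it holds exactly when every infinite-dimensional closed subspace contains a copy of $\ell_1$.*
- (iv) *A nonzero separable Banach space carries a function with the properties in Theorem 2 if and only if it contains a positively shrinking sequence.*

*Proof.* A Schur space has no normalized weakly null sequence. The spaces in (ii) have infinite-dimensional subspaces with separable dual.

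In (iii), a positively shrinking sequence is weakly null, so it has an unconditional subsequence. Splitting coefficients by sign shows that this subsequence is shrinking, and its closed span contains no $\ell_1$. Conversely, an infinite-dimensional closed subspace without $\ell_1$ contains an unconditional basic sequence, which is shrinking by James's theorem.

For (iv), a function with the properties in Theorem 2 satisfies Corollary 3(i), so it is not generically stable. Apply Theorem 8. $\square$

*Remark* 10. The Schur property is not necessary. The Lorentz spaces $d(w,1)$ satisfy the condition in Corollary 9(iii) and have weakly null unit vector bases [12, section 4.e]. This contrasts with the closest result of this type that we know: Bauschke, Borwein, and Combettes [4] show that Schur spaces are exactly those in which $\operatorname{dom}f^*=X^*$ always forces supercoercivity. When $f$ is an indicator function, $D$ is a barrier cone, whose norm closure was studied in [1].

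## 4. Even and general convex inequalities

We show that conditions (iii) and (iii′) of Theorem 8 are different. The construction uses the coding of Maurey and Rosenthal [13] and the method of Schlumprecht [16] and Gowers and Maurey [8], in the mixed Tsirelson form of [2]. It ends with a sum of equivalent norms, in the spirit of [6]. Our modification is to keep all norming functionals nonnegative, so that this last step leaves the norm of positive vectors unchanged.

We work in $c_{00}$, with unit vectors $e_n$. The *range* of a vector is the smallest interval containing its support. Vectors are *successive*, written $x<y$, if their ranges are. For an interval $E$, the restriction of $x$ to $E$ is denoted by $Ex$. A *block subspace* is the span of an infinite sequence of nonzero successive vectors.

Put $n_0:=4$, $m_j:=n_{j-1}^2$, and $n_j:=m_j^{m_j}$. Consider the tuples $(j,\phi_1,\dots,\phi_k)$ with $j$ odd, $k\ge0$, and $\phi_l\in c_{00}$ having rational coordinates. Fix an injection $\sigma$ of this countable set into the even integers, with $\sigma(j,\dots)>j$.

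Generate a set $K\subseteq c_{00}$ of functionals from $0$ and the unit vectors by the following rule. Given nonzero $\phi_1<\dots<\phi_d$ in $K$, with $d\le n_j$, and an interval $E$, include

$$m_j^{-1}E(\phi_1+\dots+\phi_d)$$

and assign it the *index* $j$, provided that either

- $j$ is even, or
- $j$ is odd and each $\phi_k$ has index $\sigma(j,\phi_1,\dots,\phi_{k-1})$.

A functional may have several indices, and the estimates below hold for each of them. The set $K$ is closed under restriction to intervals, and its elements have rational coordinates in $[0,1]$. Define

$$\|x\|_0:=\sup_{\phi\in K}|\phi(x)|.$$

Let $x_1<\dots<x_n$. Choose for each $x_k$ an almost norming functional supported in its range, and keep those whose values have the sign with the larger total. This gives

$$\Big\|\sum_{k\le n}x_k\Big\|_0\ge\frac1{2m_j}\sum_{k\le n}\|x_k\|_0\quad\text{if $j$ is even and }n\le n_j.\tag{12}$$

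Write $x_I:=\sum_{k\in I}x_k$ for an interval $I$, and suppose $\|x_k\|_0\le a$ for all $k$. If $\phi$ has index $i$, there are disjoint intervals $I_1,\dots,I_d\subseteq I$, with $d\le n_i$, such that

$$|\phi(x_I)|\le\frac1{m_i}\sum_{l\le d}\big(2a+\|x_{I_l}\|_0\big).\tag{13}$$

Indeed, write $\phi=m_i^{-1}\sum_l\phi_l$, and let $I_l$ consist of those $k\in I$ for which the range of $x_k$ lies in that of $\phi_l$. At most two other vectors $x_k$ meet the range of $\phi_l$.

**PROPOSITION 11.** *Let $x_1<\dots<x_n$ satisfy $\|x_k\|_0\le a$, and let $b\ge0$. Suppose $|\phi(x_I)|\le a+b|I|$ for all intervals $I$ and all $\phi$ of index at least $j$. Then, for all $I$,*

$$\|x_I\|_0\le a\,n_j/m_j^3+(b+a/m_j^2)|I|.$$

*Proof.* We show by induction on $L\ge0$ that

$$\|x_I\|_0\le a\,m_j^L+(b+2^{-L}a)|I|.$$

For $L=0$ this follows from the triangle inequality. In the inductive step, unit vectors and functionals of index at least $j$ are covered by the hypotheses. For index $i<j$, use (13), $m_i\ge2$, and $3n_i\le m_j$. Finally take $L=2\log_2m_j\le m_j-3$. $\square$

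An *$N$-average* is the mean of $N$ successive vectors with $\|\cdot\|_0\le1$. By (13), it satisfies $|\phi(x)|\le3/m_i$ whenever $\phi$ has index $i$ and $n_i\le N$.

Call $x_1<\dots<x_n$ *rapid* if there are $i_1<\dots<i_n$ such that each $x_k$ is an $n_{i_k}$-average and $m_{i_{k}}\ge|\operatorname{supp}(x_1+\dots+x_{k-1})|$. For a rapid sequence and $\phi$ of index $i$,

$$|\phi(x_I)|\le2+3|I|/m_i.\tag{14}$$

To see this, note that each term with $i_k\ge i$ contributes at most $3/m_i$. The last term with $i_k<i$ contributes at most $1$. All earlier terms together contribute at most $1$, because the coordinates of $\phi$ do not exceed $1/m_i$. Proposition 11 now gives, for every $j$,

$$\|x_I\|_0\le2n_j/m_j^3+4|I|/m_j.\tag{15}$$

In particular, the sum of a rapid sequence of length $n_j$ has norm at most $5n_j/m_j$.

**PROPOSITION 12.** *Let $Y$ be a block subspace.*

- (i) *For each even $j$ there are $y\in Y$ and $y^*\in K$ of index $j$, supported in the range of $y$, such that $y^*(y)=1$, $\|y\|_0\le10$, and $|\phi(y)|\le10/m_{\min(i,j)}$ for every $\phi$ of index $i\ne j$.*
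- (ii) *For each odd $j$ there are $y_1<\dots<y_{n_j}$ in $Y$ such that*

$$\Big\|\sum_ky_k\Big\|_0\ge\frac{n_j}{m_j},\qquad\Big\|\sum_k(-1)^ky_k\Big\|_0\le\frac{40n_j}{m_j^2}.$$

*Proof.* (i) For each $N$, every block subspace contains an $N$-average of norm greater than $1/2$. Otherwise, by induction, any sum of $N^s$ successive unit vectors in it would have norm at most $(N/2)^s$. Taking $i$ even with $m_i\ge N$, and $s=m_i$, we would obtain $2^{m_i}\le2m_i$ from (12), which is false.

We can therefore choose a rapid sequence $x_1,\dots,x_{n_j}$ in $Y$ with $\|x_k\|_0>1/2$. After changing signs of the $x_k$, there are $\phi_k\in K$, supported in their ranges, with $\phi_k(x_k)>1/2$. Put

$$y^*:=m_j^{-1}\sum_k\phi_k,\qquad y:=\lambda\sum_kx_k,$$

where $\lambda$ is chosen so that $y^*(y)=1$. Then $0<\lambda\le2m_j/n_j$, so $\|y\|_0\le10$.

If $\phi$ has index $i>j$, then (14) gives $|\phi(y)|\le5\lambda\le10/m_j$. If $i<j$, then (13) and (15) give

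$$|\phi(y)|\le\frac{\lambda}{m_i}\Big(n_{j-1}\Big(2+\frac{2n_j}{m_j^3}\Big)+\frac{4n_j}{m_j}\Big)\le\frac\lambda{m_i}\cdot\frac{5n_j}{m_j}\le\frac{10}{m_i}.$$

(ii) Use (i) to choose successive pairs $(y_k,y_k^*)$, $k\le n_j$, with indices

$$j_k:=\sigma(j,y_1^*,\dots,y_{k-1}^*).$$

Then $m_j^{-1}\sum_ky_k^*\in K$, which gives the first inequality.

Put $z_I:=\sum_{k\in I}(-1)^ky_k$. The numbers $j_k$ are distinct and exceed $j$. Hence every $\phi$ of index greater than $j$ satisfies

$$|\phi(z_I)|\le10+10n_j/m_{j+1}\le20.$$

Now let $\phi=m_j^{-1}E\sum_{l\le d}\phi_l$ have index $j$. Put $i_l:=\sigma(j,\phi_1,\dots,\phi_{l-1})$ and expand

$$m_j\phi(z_I)=\sum_{l\le d}\sum_{k\in I}(-1)^k(E\phi_l)(y_k).$$

The terms with $i_l\ne j_k$ contribute at most $10n_j^2/m_{j+1}=10$ in absolute value.

Let $k_0\le d$ be maximal such that $\phi_l=y_l^*$ for all $l<k_0$. Since $\sigma$ is injective, $i_l=j_k$ only if $k=l\le k_0$. The term $k=l=k_0$ contributes at most $10$. Among the terms $k=l<k_0$, those for which the range of $y_k$ lies in $E$ equal $(-1)^k$ over an interval of values of $k$, so they contribute at most $1$. At most two other ranges meet $E$, and they contribute at most $20$.

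Thus $|\phi(z_I)|\le41/m_j\le20$. Proposition 11, with $a=20$ and $b=0$, gives the second inequality. $\square$

**THEOREM 13.** *There is a Banach space $X$ with a positively shrinking basis in which every infinite-dimensional closed subspace contains a copy of $\ell_1$. On this space every even $f\in\Gamma_0(X)$ is generically stable, whereas some continuous convex function has no affine perturbation with a global error bound.*

*Proof.* For $j\ge1$ let

$$\|x\|_j:=\sup\Big\|\sum_{k\le d}\pm E_kx\Big\|_0,$$

where the supremum runs over all signs and all successive intervals $E_1,\dots,E_d$ with $d\le n_j$. Then $\|x\|_0\le\|x\|_j\le n_j\|x\|_0$. Since the elements of $K$ are nonnegative, we also have $\|x\|_j\le\||x|\|_0$, where $|x|$ is the coordinatewise modulus.

Let $X$ be the completion of $c_{00}$ under

$$\|x\|:=\sum_{j\ge1}2^{-j}\|x\|_j.$$

The unit vectors form a normalized basis, interval restrictions are contractions, and

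$$\|x\|=\|x\|_0\quad\text{if }x\ge0.\tag{16}$$

Suppose (3) fails for some $y\in X^*$. Then there are $\delta>0$ and infinitely many successive nonnegative vectors of norm at most one on which $y\ge\delta$. Form a rapid sequence of length $n_j$ from their averages. By (15) and (16), $\delta n_j\le5\|y\|n_j/m_j$, which is false for large $j$. So the basis is positively shrinking.

Let $Y$ be a block subspace. For odd $j$, Proposition 12(ii) gives a nonzero $z\in Y$ with $\|z\|_j\ge m_j\|z\|_0/40$. Since $2^{-j}m_j\to\infty$, every tail of $Y$ contains vectors with $\|z\|=1$ and $\|z\|_0$ arbitrarily small. Moreover,

$$\sum_{j\le J}2^{-j}\|z\|_j\le n_J\|z\|_0.$$

We can therefore choose successive unit vectors $z_k\in Y$ and disjoint finite intervals $J_k$ such that $\sum_{j\notin J_k}2^{-j}\|z_k\|_j\le1/4$. The triangle inequality yields

$$\Big\|\sum_k\alpha_kz_k\Big\|\ge\Big(\frac34-\frac14\Big)\sum_k|\alpha_k|.$$

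Every infinite-dimensional closed subspace of $X$ contains a copy of the closure of a block subspace, and hence a copy of $\ell_1$. In particular, none has separable dual. The remaining assertions follow from Theorem 8. $\square$

A cone $P$ is called *reflexive* if $P\cap B$ is weakly compact. Problem 6.5 of [5] asks whether $\operatorname{cl}(P-P)$ must contain an infinite-dimensional reflexive subspace when $P$ is reflexive and has an unbounded base defined by a continuous functional.

**COROLLARY 14.** *The positive cone $P$ of the basis constructed in Theorem 13 is reflexive and has such a base, but $\operatorname{cl}(P-P)=X$ has no infinite-dimensional reflexive subspace.*

*Proof.* A sequence in $P\cap B$ has a subsequence converging coordinatewise to some $(\alpha_n)\ge0$. The partial sums of $\sum\alpha_ne_n$ have norm at most one. If this series diverged, it would have infinitely many successive blocks of norm at least some $\delta>0$. By positivity, (12), and (16), we would get $\delta n_j/(2m_j)\le1$ for every even $j$, which is false.

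So the series converges to a point of $P\cap B$. Applying (3) with $\pm y$ to the tails shows that the subsequence converges weakly to this point. By the Eberlein–Šmulian theorem, $P\cap B$ is weakly compact.

The functional $\sum_n2^{-n}e_n^*$ defines a base of $P$ containing all the vectors $2^ne_n$. The last assertion follows from Theorem 13. $\square$

## REFERENCES

[1] S. Adly, E. Ernst, and M. Théra, *Norm-closure of the barrier cone in normed linear spaces*, Proc. Amer. Math. Soc., 132 (2004), pp. 2911–2915.

[2] S. A. Argyros and I. Deliyanni, *Examples of asymptotic $\ell_1$ Banach spaces*, Trans. Amer. Math. Soc., 349 (1997), pp. 973–995.

[3] D. Azé and J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[4] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math., 3 (2001), pp. 615–647.

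[5] E. Casini, E. Miglierina, I. A. Polyrakis, and F. Xanthos, *Reflexive cones*, arXiv:1201.4927, 2012.

[6] W. J. Davis, T. Figiel, W. B. Johnson, and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal., 17 (1974), pp. 311–327.

[7] S. Deng, *Global error bounds for convex inequality systems in Banach spaces*, SIAM J. Control Optim., 36 (1998), pp. 1240–1249.

[8] W. T. Gowers and B. Maurey, *The unconditional basic sequence problem*, J. Amer. Math. Soc., 6 (1993), pp. 851–874.

[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] A. Y. Kruger, M. A. López, and M. A. Théra, *Perturbation of error bounds*, Math. Program., 168 (2018), pp. 533–554.

[11] A. Kruger, H. V. Ngai, and M. Théra, *Stability of error bounds for convex constraint systems in Banach spaces*, SIAM J. Optim., 20 (2010), pp. 3280–3296.

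[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I: Sequence Spaces*, Springer-Verlag, Berlin, 1977.

[13] B. Maurey and H. P. Rosenthal, *Normalized weakly null sequence with no unconditional subsequence*, Studia Math., 61 (1977), pp. 77–98.

[14] H. V. Ngai, A. Kruger, and M. Théra, *Stability of error bounds for semi-infinite convex constraint systems*, SIAM J. Optim., 20 (2010), pp. 2080–2096.

[15] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[16] T. Schlumprecht, *An arbitrarily distortable Banach space*, Israel J. Math., 76 (1991), pp. 81–95.

[17] Z. Wei, M. Théra, and J.-C. Yao, *Characterizations of stability of error bounds for convex inequality constraint systems*, Open J. Math. Optim., 3 (2022), article 2.

[18] Z. Wei, M. Théra, and J.-C. Yao, *Primal characterizations of stability of error bounds for semi-infinite convex constraint systems in Banach spaces*, arXiv:2302.02279, 2023.

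[19] Z. Wei, M. Théra, and J.-C. Yao, *Perturbation analysis of error bounds for convex functions on Banach spaces*, arXiv:2410.03687, 2024.
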